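# Optimal Top Models for Vertical Federated Learning: The Exact Trade-off between Corrupted Clients and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), a server applies a top model to embeddings uploaded by $M$ clients. Yao et al. (2024) study an adversary who corrupts $C$ clients, cannot see the other embeddings, and may query the server $Q$ times on each test sample. We ask how well the best possible top model resists this adversary. We answer the question for i.i.d. embeddings over any fixed finite alphabet, when $Q\to\infty$ and $Q=M^{o(1)}$. If the adversary's goal has probability $p$ on clean samples, the minimax success probability is

$$\Phi\Big(\Phi^{-1}(p)+2\sqrt{(C/M)\ln Q}\Big)+o(1),$$

where $\Phi$ is the normal distribution function. A sum-of-squares threshold attains this value. An adversary who only resamples the corrupted embeddings gets the constant $\sqrt2$ in place of $2$, so it needs twice as many clients or $Q^2$ queries. The proof uses a new sharp noise stability bound. If overwriting $2\sqrt M$ inputs with fixed values rarely raises a function, then the function obeys Majority Is Stablest with the correlation squared.

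## 1 Introduction

VFL lets clients with disjoint features of the same samples make joint predictions. Each client uploads an embedding, and the server combines the embeddings with a top model. To tolerate transmission failures, the server may accept several queries about one sample. Yao et al. (2024) turn these repetitions into an attack. Their adversary selects a corruption pattern with a bandit algorithm, then searches for an adversarial example (AE) by resubmitting the corrupted embeddings. Their Appendix C.4 measures how many clients and queries give a 50% attack success rate (ASR), and finds that the answer depends on the model.

This suggests a design question: *which top model makes the attack most expensive, and how many corrupted clients is a query budget worth against it?*

The unlimited-query case is classical. For uniform bits, $O(M/\log M)$ clients can force any output of constant probability (Kahn et al., 1988), but that theorem gives no means of finding the winning message with few queries. The closest published result for limited queries is due to Eldan, Wigderson and Wu (2023). For balanced functions with sufficiently small influences, it implies that $\exp(\tilde O(M/C))$ random queries suffice.

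We determine the exact limit, with no assumption on influences. The attack has three ways to improve: corrupting one more client, using more queries, and mixing in a fixed message on a negligible set of clients. When the first two are not worth their cost, the set of vulnerable samples has a small boundary. When the third is useless, that boundary must be at least $\sqrt2$ times the boundary of a Gaussian half-space of the same measure. Comparing the two bounds gives the attack's guarantee, and a high-dimensional ball shows that the guarantee is optimal.

## 2 Preliminaries

**VFL inference.** Client $i\in[M]$ uploads a quantized embedding $x_i$ in a finite set $\Omega$ with $|\Omega|\ge2$. The embeddings are independent, with a common law $\mu$ whose smallest atom is $\alpha>0$. The pair $(\Omega,\mu)$ is fixed throughout.

**Noise stability.** Norms and inner products of functions are taken under $\mu^M$. Let $E_i$ average over $x_i$, and set

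$$D_i=\mathrm{Id}-E_i,\qquad P_t=\prod_i(E_i+e^{-t}D_i).$$

Thus $P_t$ keeps each coordinate with probability $e^{-t}$ and resamples it otherwise. A *partial assignment* $\sigma$ specifies values for $|\sigma|$ clients. We write $x^\sigma$ for $x$ overwritten by $\sigma$, and $w^\sigma(x)=w(x^\sigma)$.

Let $I(y)=\Phi'(\Phi^{-1}(y))$. Let $\Gamma_\rho(y)$ be the probability that two standard Gaussians of correlation $\rho$ are both at most $\Phi^{-1}(y)$. Plackett's formula $\partial_\rho\Gamma_\rho(y)=e^{-\Phi^{-1}(y)^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$ gives

$$y-\Gamma_{e^{-t}}(y)\sim I(y)\sqrt{t/\pi}\qquad(t\downarrow0).\tag{1}$$

## 3 Threat Model

**Goal of the adversary.** Let $f(x)=1$ if the prediction is one the adversary wants, and $f(x)=0$ otherwise. This covers targeted and untargeted attacks. We identify the top model with $f$.

**Capability of the adversary.** Before a sample arrives, the adversary chooses a pattern $S\subseteq[M]$ with $|S|\le C$. It then sees $x_S$ and the clean prediction, and makes up to $Q$ adaptive queries. A query replaces $x_S$ by any element of $\Omega^S$ and returns the value of $f$. This corresponds to the full perturbation budget $\beta=1$ of Yao et al.

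Restricting the answers to labels loses nothing here. Our attack uses only labels, and our defenses can output one-hot probability vectors.

**Metric.** The adversary *wins* if the clean prediction or some query returns $1$. A winning probability $W$ corresponds to an ASR of $(W-\mathbb Ef)/(1-\mathbb Ef)$.

**Adaptive corruption.** We let the adversary know $f$ and $\mu$. With i.i.d. samples, changing the pattern between rounds then gives no advantage. Conversely, our attack is a mixture of finitely many pairs, each consisting of a pattern and a list of $Q$ partial assignments. A black-box adversary can therefore match it in the long run by running a no-regret bandit algorithm over these pairs.

## 4 Problem Definition

Let $W(f)$ be the largest winning probability against $f$. Let $W^{\rm rs}(f)$ be the largest winning probability of a *resampling attack*, which chooses $S$ freely but draws its queries independently from $\mu^S$. For fixed $p\in(0,1)$, define

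$$W_p=\min_{\mathbb Ef\ge p}W(f),\qquad W_p^{\rm rs}=\min_{\mathbb Ef\ge p}W^{\rm rs}(f).$$

We study sequences of parameters with

$$M,Q\to\infty,\qquad \ln Q=o(\ln M),\qquad \frac CM\ln Q\to\lambda\in(0,\infty).\tag{2}$$

All functions on $\Omega^M$ may depend on $M$.

## 5 Methodology

### 5.1 Defense by a sum-of-squares top model

Fix $\chi:\Omega\to\mathbb R$ with mean $0$ and variance $1$. Form $B=\lceil 2(M/C)\ln Q\rceil$ disjoint blocks of $n=\lfloor M/B\rfloor$ clients. Define $L\in\mathbb R^B$ by $L_b=n^{-1/2}\sum_{i\in\text{block }b}\chi(x_i)$. We use two models:

$$f_{\rm ball}=\mathbf 1\{|L|^2\le\tau\},\qquad f_{\rm lin}=\mathbf 1\Big\{M^{-1/2}\sum_i\chi(x_i)\le\tau'\Big\}.$$

Each threshold is the least one that gives mean at least $p$.

To enter the ball, the adversary must shorten a vector it cannot see. Cancelling its own contribution lowers $|L|^2$ by about $BC/M$. Guessing the direction of the remainder lowers it by at most about $2\ln Q$. Our choice of $B$ balances these two gains.

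### 5.2 AE generation and pattern selection by pricing both resources

A *sampler* is a pattern $S$ together with a distribution $\nu$ on partial assignments to clients in $S$. One query drawn from it succeeds with probability $u(x)=\mathbb E_{\sigma\sim\nu}f(x^\sigma)$. For $\kappa\in(0,\frac12]$ and real $q\ge1$, define

$$\phi(v)=\frac{v^\kappa}{1+v^\kappa},\qquad w=\phi(qu).$$

The function $w$ is a soft indicator of the samples that fall to about $q$ queries. Given $\Delta,\theta,R>0$, put

$$\psi(a,b)=\frac\theta R\ln(e^{Ra}+e^{Rb}),$$

$$J=\min\{\Phi^{-1}(\mathbb Ew),\ \Phi^{-1}(p)+\Delta\}-\psi\Big(\frac{|S|}C,\frac{\ln q}{\ln Q}\Big).$$

**Algorithm 1 (Priced sampler attack)**

1. Choose $(S,\nu,q)$ maximizing $J$, with no constraint on $|S|$.
2. Corrupt the clients in $S$.
3. On each sample, submit $x^\sigma$ for $Q$ independent draws $\sigma\sim\nu$.

The analysis shows that the price $\psi$ enforces $|S|\le C$. We do not claim that step 1 is computationally efficient.

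## 6 Success Rate Analysis

We state three lemmas and then the main theorem. Complete proofs are in Appendix A.

**Definition 1 (Saturation).** A sequence $w:\Omega^M\to[0,1]$ with $M\to\infty$ is *saturated* if

$$\max_{|\sigma|\le2\sqrt M}\mathbb E(w^\sigma-w)_+\to0.$$

**Lemma 1 (Ball is stablest).** *If $w$ is saturated and $\mathbb Ew\to y\in(0,1)$, then for every $t>0$,*

$$\limsup\,\langle w,P_tw\rangle\le\Gamma_{e^{-2t}}(y).$$

**Lemma 2 (Exchange between clients and queries).** *Fix $\kappa\in(0,\frac12]$ and let $c_\kappa=e^{7\kappa}/(1-\kappa)$. For $v:\Omega^M\to[0,\infty)$, put*

$$w=\phi(v),\qquad g=\max_i\big(\mathbb E\phi(E_iv)-\mathbb E\phi(v)\big),\qquad \eta=\kappa\,\mathbb E[w(1-w)].$$

*Suppose that $M\to\infty$, $Mg=o(\ln M)$ and $\limsup\eta Mg\le A<\infty$. Then $\max_i\|D_iw\|_2\to0$, and for every $t\in(0,1]$,*

$$\limsup\,\langle w,w-P_tw\rangle\le\sqrt{2c_\kappa At/\pi}.$$

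When $v=qu$, the quantity $g$ is the gain from resampling one more client, and $\eta$ is the derivative of $\mathbb Ew$ in $\ln q$.

**Lemma 3 (Robust top models).** *Under (2), both models of Section 5.1 have mean tending to $p$, and*

$$\limsup W(f_{\rm ball})\le\Phi\big(\Phi^{-1}(p)+2\sqrt\lambda\big),\qquad \limsup W^{\rm rs}(f_{\rm lin})\le\Phi\big(\Phi^{-1}(p)+\sqrt{2\lambda}\big).$$

**Theorem 1 (Minimax success probability).** *Under (2),*

$$W_p\to\Phi\big(\Phi^{-1}(p)+2\sqrt\lambda\big),\qquad W^{\rm rs}_p\to\Phi\big(\Phi^{-1}(p)+\sqrt{2\lambda}\big).$$

*Proof sketch.* Lemma 3 gives the upper bounds. For the lower bounds, suppose that the maximizer of $J$ falls short of the cap. Optimality bounds $g$ and $\eta$, so Lemma 2 shows that $w$ is noise stable. Optimality also makes $w$ saturated, because mixing in a short message costs almost nothing. For $\theta<2\sqrt\lambda$ and small $\kappa$, this contradicts Lemma 1. For resampling attacks, Majority Is Stablest takes the place of Lemma 1. ∎

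**Remark 1.** The two problems are solved by different models. The linear threshold is optimal against resampling, but one well-chosen query defeats it, since $C\gg\sqrt M$.

**Remark 2.** Lemma 1 is sharp for every $y$ and $t$, as Appendix A.3 shows using $f_{\rm ball}$. It matters that Definition 1 is one-sided: a short message can push $L$ out of the ball, but rarely pulls it in.

## 7 Numerical Evaluations

**Results.** By Theorem 1, guaranteeing ASR $r$ against every model of mean $p+o(1)$ takes

$$\frac CM\ln Q=\tfrac14\big(\Phi^{-1}(p+r(1-p))-\Phi^{-1}(p)\big)^2+o(1).$$

The table evaluates this limit; we ran no experiments. For resampling attacks, every entry doubles.

| | ASR 50% | ASR 90% | ASR 99% |
|---|---|---|---|
| $p=0.5$ | 0.11 | 0.68 | 1.66 |
| $p=0.1$ | 0.50 | 1.72 | 3.33 |

**Query budget.** The range $Q=M^{o(1)}$ cannot be extended to $Q=M^\gamma$ for any $\gamma>0$. On uniform bits, take the tribes function of Ben-Or and Linial (1985) in its dual form. It is an AND of disjoint ORs of width $\ell$, where $2^\ell=\Theta(M/\ln M)$, with the number of clauses chosen so that the mean tends to $p$ from above. The attack helps only if a clause meeting $S$ is false. Hence $W\le p+C2^{-\ell}+o(1)=p+O(\lambda/\gamma)+o(1)$, which is below both limits in Theorem 1 for small $\lambda$.

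**Alphabet.** Some restriction on the alphabet is also needed (Friedgut, 2004). Let $f=1$ when no client sends a particular symbol of probability $1-p^{1/M}$. Then $W(f)\le p^{1-C/M}\to p$.

## 8 Related Work

**Attacks on VFL.** Pang et al. (2022) and Qiu et al. (2022) generate AEs from a fixed corrupted client, and Yao et al. (2024) also learn the pattern. These works evaluate attacks on trained models and do not optimize over the top model.

**Influential coalitions.** Growing a coalition one client at a time is the method of Kahn et al. (1988). Bourgain et al. (2014) study extreme success probabilities, and Chattopadhyay and Gurumukhani (2026) treat arbitrary alphabets. In these works the coalition sees the honest inputs.

The "it ain't over till it's over" theorems (Mossel et al., 2010; Eldan et al., 2023) bound the density of winning messages for a random pattern when influences are small. Theorem 1 uses a chosen pattern. It removes the influence assumption and the logarithmic loss in the exponent, identifies the constant, and shows that random messages are suboptimal.

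**Noise stability.** Lemma 1 lowers the bound of Majority Is Stablest (Mossel et al., 2010) under a stronger hypothesis. Mossel and Neeman (2016) used the block sum-of-squares function as an example of a noise stable function uncorrelated with half-spaces. Balls also appear in the symmetric Gaussian isoperimetric problem (see Milman, 2026), where the hypothesis is evenness rather than saturation.

The decomposition of polynomials into nearly Gaussian pieces is due to Kane (2011) and De and Servedio (2014); see also Herry et al. (2024) and Jones (2026). Lemma 5 adapts it, and our addition is that saturation eliminates the linear pieces. The proof of Lemma 2 uses the semigroup approach to isoperimetry of Ledoux (1994). It also uses the hypercontractive argument of Talagrand (1994), in the form given by Cordero-Erausquin and Ledoux (2012).

## 9 Conclusion

For independent quantized embeddings and a growing, subpolynomial query budget, the best achievable robustness depends on the adversary's resources only through $(C/M)\ln Q$. We found this dependence exactly, together with a top model that attains it. The result is asymptotic and comes with no convergence rate. Correlated embeddings and perturbation budgets $\beta<1$ remain open.

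## Appendix A: Proofs for Section 6

The letter $K$ denotes constants that may depend on $\mu$ and on other fixed parameters, but not on $M$.

Fix an orthonormal basis $(\chi_a)$ of the mean-zero functions on $\Omega$, and let $X_{i,a}=\chi_a(x_i)$. Every function on $\Omega^M$ is uniquely a polynomial in these variables whose monomials contain at most one variable per client. These monomials are orthonormal. We write $F^{=d}$ for the degree-$d$ part of $F$, and $\partial_\zeta=\sum\zeta_{i,a}\partial_{i,a}$ for the formal directional derivative. Note that $\|D_iF\|_2^2=\sum_a\|\partial_{i,a}F\|_2^2$, and that $\sum_i\|D_iF\|_2^2\le d\|F\|_2^2$ when $\deg F\le d$.

A homogeneous $F$ of degree $d$ has a symmetric coefficient tensor, which vanishes when two indices belong to the same client. Its *flattenings* are the matrices obtained by grouping $j$ indices against the other $d-j$, for $0<j<d$.

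We use the following known results.

**Fact 1 (Hypercontractivity; see Diaconis and Saloff-Coste, 1996).** There is $c=c(\mu)>0$ such that $\|P_sF\|_{r'}\le\|F\|_r$ whenever $1<r\le r'$ and $r'-1\le e^{cs}(r-1)$. Consequently, for functions of bounded degree, $\|F\|_4\le K\|F\|_2$ and $\|FF'\|_2\le K\|F\|_2\|F'\|_2$.

**Fact 2 (Borell, 1985).** If $Z,Z'$ are $\rho$-correlated standard Gaussian vectors with $\rho\in[0,1]$, and $G$ takes values in $[0,1]$, then $\mathbb E\,G(Z)G(Z')\le\Gamma_\rho(\mathbb EG(Z))$.

**Fact 3 (Mossel et al., 2010).** On powers of a fixed finite probability space, let $F$ be a sequence of functions with bounded $L^2$ norm and $\max_i\|D_iF\|_2\to0$.

- (a) If $F$ has bounded degree, replacing the variables $X_{i,a}$ by independent standard Gaussians changes its characteristic function by $o(1)$ at each point.
- (b) If $0\le F\le1$ and $\mathbb EF\to y$, then $\limsup\langle F,P_tF\rangle\le\Gamma_{e^{-t}}(y)$ for every $t>0$.

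**Fact 4 (Nualart and Peccati, 2005; Peccati and Tudor, 2005).** Take finitely many sequences, each in a fixed Wiener chaos, whose covariances converge. If $\|\mathsf F\mathsf F^\top\|_{\rm HS}\to0$ for every flattening $\mathsf F$ of their kernels, then they converge jointly to a Gaussian vector. In particular, it suffices that $\|\mathsf F\|_{\rm op}\to0$.

**Fact 5 (Mean central limit theorem; Goldstein, 2010).** If $T_i$ are independent and centered, with $|T_i|\le b$ and $\sum\mathbb ET_i^2=V$, then $\mathbb E(\sum T_i)_+\le\sqrt{V/(2\pi)}+b$.

### A.1 Proof of Lemma 1

**Definition 2 (Spread sequence).** A sequence $F$ of bounded degree and bounded $L^2$ norm is *spread* if $\sup_{|\zeta|\le1}\|\partial_\zeta F\|_2\to0$. This implies $\max_i\|D_iF\|_2\to0$.

**Lemma 4.** *If $w$ is saturated, then $w^{=d}$ is spread for every fixed $d\ge1$.*

*Proof.* We have $\|D_iw\|_2^2=\sum_y\mu(y)\,\mathbb E(w^{i\to y}-w)_+^2$, so saturation gives $\max_i\|D_iw\|_2\to0$.

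Let $|\zeta|\le\sqrt\alpha$. Changing the sign of $\zeta$ if necessary, assume $\mathbb E\partial_\zeta w\ge0$. Put $\ell_i=\sum_a\zeta_{i,a}\chi_a$ and $\gamma_i=\|\ell_i\|_\infty$, so that $\sum_i\gamma_i^2\le1$.

For $t\in[0,1]$, form a random $\sigma$ as follows. Independently for each $i$, with probability $t\gamma_i$, assign to client $i$ a value drawn from $(1+\ell_i/\gamma_i)\mu$. The mean and variance of $|\sigma|$ are at most $\sqrt M$, so $\Pr(|\sigma|>2\sqrt M)\le M^{-1/2}$. With $R_tw=\mathbb E_\sigma w^\sigma$, saturation gives

$$\mathbb E(R_tw-w)_+=o(1)\tag{3}$$

uniformly in $\zeta$ and $t$.

The operator $R_t$ substitutes $(1-t\gamma_i)X_{i,a}+t\zeta_{i,a}$ for $X_{i,a}$, and this also defines it for complex $|t|\le1$. Index monomials by their sets of variables. By Cauchy–Schwarz and $\prod(1+2\zeta_{i,a}^2)\le e^2$,

$$|\widehat{R_tw}(U)|^2\le4^{|U|}e^2\sum_{T\supseteq U}2^{-|T\setminus U|}\,\hat w(T)^2.$$

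Summing over $|U|=j$ gives $\|(R_tw)^{=j}\|_2^2\le e^28^j$.

Let $H$ be homogeneous of a fixed degree $j$, with $\|H\|_2=1$. The polynomial $t\mapsto\langle R_tw,H\rangle$ is then bounded by $K$ on the unit disc. Its derivative at $0$ is $\langle\partial_\zeta w,H\rangle-\sum_i\gamma_i\langle D_iw,D_iH\rangle$. The last sum has absolute value at most $\sqrt j\max_i\|D_iw\|_2=o(1)$. Cauchy's estimates now give, for $0<t\le\frac12$,

$$\langle R_tw-w,H\rangle=t\langle\partial_\zeta w,H\rangle+O(t^2)+o(1).\tag{4}$$

Taking $H=1$ gives $\mathbb E(R_tw-w)\ge-Kt^2-o(1)$. Together with (3), this yields $\|R_tw-w\|_1\le Kt^2+o(1)$. Since $|R_tw-w|\le1$, it follows that $\|R_tw-w\|_{4/3}\le Kt^{3/2}+o(1)$.

Now take $j=d-1$ in (4) and use $\|H\|_4\le K$. For each fixed $t$ we obtain $|\langle\partial_\zeta w,H\rangle|\le K\sqrt t+o(1)$, uniformly in $\zeta$ and $H$. Since $\partial_\zeta(w^{=d})=(\partial_\zeta w)^{=d-1}$, letting $t\downarrow0$ finishes the proof. ∎

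For the next lemma, limits (including the one in Definition 2) are taken along a fixed free ultrafilter. Any finitely many such limits hold along a common ordinary subsequence, so Facts 3 and 4 remain available.

**Lemma 5.** *Let $F$ be spread and $\varepsilon>0$. There are a fixed polynomial $G$ and homogeneous spread sequences $z_1,\dots,z_m$, of degrees $d_j\ge2$, such that:*

- *$\lim\langle z_j,z_l\rangle=\mathbf 1\{j=l\}$;*
- *every flattening of every $z_j$ has operator norm tending to $0$;*
- *$\lim\|F-G(z_1,\dots,z_m)\|_2\le\varepsilon$.*

*Proof.* **Closure properties.** Sums and homogeneous parts of spread sequences are spread. So are products. Indeed, since $\partial_{i,a}F=E_i[X_{i,a}F]$,

$$\partial_{i,a}(AB)-A\partial_{i,a}B-B\partial_{i,a}A=\partial_{i,a}(D_iA\,D_iB)-D_iA\,\partial_{i,a}B-D_iB\,\partial_{i,a}A.$$

By Fact 1, the right side has norm at most $K\|D_iA\|_2\|D_iB\|_2$. For spread $A,B$ and $|\zeta|\le1$, Cauchy–Schwarz therefore gives

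$$\|\partial_\zeta(AB)\|_2\le K\big(\|\partial_\zeta A\|_2+\|\partial_\zeta B\|_2+\max_i\|D_iA\|_2\big)\to0.$$

**Indecomposable sequences.** Bounded homogeneous sequences of degree $d$, modulo null sequences, form a Hilbert space (the ultraproduct). The spread ones form a closed subspace $\mathcal S_d$, because $\|\partial_\zeta F\|_2\le\sqrt d\,|\zeta|\,\|F\|_2$. We have $\mathcal S_0=\mathbb R$ and $\mathcal S_1=\{0\}$. For $d\ge2$, let $\mathcal Z_d$ be the orthogonal complement in $\mathcal S_d$ of

$$\{(AB)^{=d}:A\in\mathcal S_j,\ B\in\mathcal S_{d-j},\ 0<j<d\}.$$

We claim that the flattenings of any $z\in\mathcal Z_d$ have vanishing operator norm. Otherwise, some flattening $\mathsf F$ has a top singular value $s$ with positive limit. Its unit singular vectors satisfy $s\mathsf A=\mathsf F\mathsf B$ and $s\mathsf B=\mathsf F^\top\mathsf A$. They are therefore symmetric and vanish on repeated clients, so they define homogeneous sequences $A$ and $B$.

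Contracting one index with $\zeta$ gives $s\|\mathsf A(\zeta,\cdot)\|_{\rm HS}\le\|\mathsf F(\zeta,\cdot)\|_{\rm HS}\le K\|\partial_\zeta z\|_2$. Hence $A$ is spread, and likewise $B$. Only pairs of monomials on disjoint sets of clients contribute to $(AB)^{=d}$, so $\langle z,(AB)^{=d}\rangle=d!\,s$. This contradicts $z\in\mathcal Z_d$.

**Induction.** We show that each element of $\mathcal S_d$ is a limit of fixed polynomials in elements of $\mathcal Z_2\cup\dots\cup\mathcal Z_d$, where each approximant has degree at most $d$ on $\Omega^M$. This is clear for $d\le1$.

For $d\ge2$, the span of $\mathcal Z_d$ and the elements $(AB)^{=d}$ is dense in $\mathcal S_d$. Write $(AB)^{=d}=AB-\sum_{l<d}(AB)^{=l}$. The induction hypothesis applies to $A$, to $B$ and to each $(AB)^{=l}$. Multiplication is continuous in bounded degree by Fact 1, which completes the induction.

Finally, apply this to the homogeneous parts of $F$. Only finitely many elements of each $\mathcal Z_d$ are used, and we take the $z_j$ to be orthonormal bases of their spans. ∎

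**Proof of Lemma 1.** Pass to a subsequence attaining the limit superior, and take the ultrafilter on it. Fix $s\in(0,t/2)$ and $\varepsilon>0$. Put $h=P_sw$ and $\rho=e^{-(t-2s)}$.

The part of $h$ above degree $d$ has norm at most $e^{-sd}$. Lemmas 4 and 5 therefore give $G$ and $z=(z_1,\dots,z_m)$ with $\lim\|h-G(z)\|_2\le\varepsilon$. Clipping $G$ to $[0,1]$ preserves this bound and leaves $G$ continuous. Let $x'$ be obtained from $x$ by keeping each coordinate with probability $\rho$ and resampling it otherwise. Then

$$\langle w,P_tw\rangle=\mathbb E\,h(x)h(x')\le\mathbb E\,G(z(x))G(z(x'))+2\varepsilon+o(1).$$

On the finite space of pairs $(x_i,x_i')$, the functions $\chi_a(x_i)$ and $(\chi_a(x_i')-\rho\chi_a(x_i))/\sqrt{1-\rho^2}$ are centered and orthonormal. Apply Fact 3(a) to linear combinations of the $z_j(x)$ and $z_j(x')$. It lets us replace $(z(x),z(x'))$ by $(z(\xi),z(\xi'))$, where $\xi,\xi'$ are $\rho$-correlated standard Gaussian vectors.

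The kernel of $z_j(\xi')$ is an isometric image of the kernel of $z_j(\xi)$, so Fact 4 applies to all $2m$ sequences. The limit $(Z,Z')$ consists of independent pairs $(Z_j,Z_j')$ of standard Gaussians with correlations $\rho^{d_j}$. Since every $d_j\ge2$, the Hermite expansion and Fact 2 give

$$\mathbb E\,G(Z)G(Z')=\sum_{k\in\mathbb N^m}\hat G(k)^2\rho^{\sum_jd_jk_j}\le\sum_k\hat G(k)^2\rho^{2|k|}\le\Gamma_{\rho^2}(\mathbb EG(Z)).$$

Also $|\mathbb EG(Z)-y|\le\varepsilon$. Let $\varepsilon\downarrow0$ and then $s\downarrow0$. ∎

### A.2 Proof of Lemma 2

Direct differentiation gives

$$v\phi'(v)=\kappa\phi(v)(1-\phi(v)),\qquad 1-\kappa\le-\frac{v\phi''(v)}{\phi'(v)}\le1+\kappa.\tag{5}$$

An *$i$-fibre* is a set of points that agree outside coordinate $i$. On such a fibre, let $v_-$, $v_+$ and $\bar v$ be the minimum, maximum and mean of $v$. Let $G_i=\phi(\bar v)-E_i\phi(v)\ge0$, so that $\mathbb EG_i\le g$. Call the fibre *calm* if $0<v_+\le e^\kappa v_-$, and *rough* otherwise.

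**Step 1: the gain on one fibre.** On a calm fibre, (5) shows that $\phi'$ varies over $[v_-,v_+]$ by a factor of at most $e^{2\kappa}$. At any point $x$ of the fibre,

$$G_i\ge\tfrac12(1-\kappa)e^{-3\kappa}\frac{\phi'(v(x))}{v(x)}\operatorname{Var}_iv,\qquad \operatorname{Var}_iw\le e^{4\kappa}\phi'(v(x))^2\operatorname{Var}_iv.$$

Hence

$$\operatorname{Var}_iw\le2c_\kappa\,G_i\min_{\text{fibre}}\kappa w(1-w).\tag{6}$$

On a rough fibre, we claim that

$$\phi(v_+)-\phi(v_-)\le KG_i.\tag{7}$$

We may assume $v_+>0$. Put $r=\sqrt{1+\alpha\kappa}$ and $v_0=\bar v/r$. We have $\bar v\ge v_-+\alpha(v_+-v_-)\ge\max\{r^2v_-,\alpha v_+\}$, so $v_0-v_-\ge(1-1/r)v_0\ge v_+/K$. By (5), $\phi'(\bar v)\le r^{-1/2}\phi'(s)$ for $0<s\le v_0$.

The quantity $G_i$ is the mean gap between $\phi$ and its tangent at $\bar v$. Keeping only the atom at $v_-$ gives

$$G_i\ge\alpha\int_{v_-}^{\bar v}\big(\phi'(s)-\phi'(\bar v)\big)\,ds\ge\alpha(1-r^{-1/2})\big(\phi(v_0)-\phi(v_-)\big).$$

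Concavity of $\phi$ now gives (7). Together, (6) and (7) imply $\|D_iw\|_2^2\le Kg\to0$, which is the first assertion.

**Step 2: splitting the noise sensitivity.** Write $\nabla_{i,y}F(x)=F(x^{i\to y})-F(x)$. For arrays indexed by $(i,y)$, put $a\cdot a'=\frac12\sum_{i,y}\mu(y)a_{i,y}a'_{i,y}$ and $|a|^2=a\cdot a$. Define

$$a_{i,y}=\mathbf 1\{i\text{-fibre calm}\}\nabla_{i,y}w,\qquad b_i=\mathbf 1\{i\text{-fibre rough}\}D_iw.$$

The indicators are constant on $i$-fibres, and $-\frac d{ds}P_s=\sum_iD_iP_s$. Therefore

$$\langle w,w-P_tw\rangle=\int_0^t\mathbb E[a\cdot\nabla P_sw]\,ds+\int_0^t\sum_i\langle b_i,D_iP_sw\rangle\,ds.\tag{8}$$

By (6), $\mathbb E\big[|a|^2/(\kappa w(1-w))\big]\le2c_\kappa Mg$, with the convention $0/0=0$. Cauchy–Schwarz gives the first of the bounds

$$\mathbb E|a|\le\sqrt{2c_\kappa\eta Mg},\qquad \mathbb E|a|^2\le KMg,\tag{9}$$

and the second follows from $\kappa w(1-w)\le1$.

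**Step 3: rough fibres are negligible.** We have $|b_i|\le1$, and (7) gives $\|b_i\|_1\le\bar g:=Kg$. By Fact 1, there is $c'>0$ with $\|P_{s/2}b_i\|_2^2\le\bar g^{\,1+c's}$ for $s\le1$ and large $M$. Also

$$\int_0^t\sum_i\|D_iP_{s/2}w\|_2^2\,ds=\langle w,w-P_tw\rangle\le1.$$

By Cauchy–Schwarz, the square of the last integral in (8) is at most

$$M\int_0^1\bar g^{\,1+c's}\,ds\le\frac{KMg}{\ln M}\to0.$$

**Step 4: a sharp gradient bound.** Fix $s>0$ and $x$. Put $\rho=e^{-s}$, $d=\nabla P_sw(x)$ and $d_\infty=\max_{i,y}|d_{i,y}|$. Let $Y$ have independent coordinates with laws $k_i=\rho\,\delta_{x_i}+(1-\rho)\mu$. Then

$$d_{i,y}=\rho\,\mathbb E\Big[w(Y)\Big(\frac{\mathbf 1\{Y_i=y\}}{k_i(y)}-\frac{\mathbf 1\{Y_i=x_i\}}{k_i(x_i)}\Big)\Big].$$

Thus $|d|^2=\mathbb E[w(Y)\sum_iT_i]\le\mathbb E(\sum_iT_i)_+$, where

$$T_i=\frac\rho2\sum_{y\ne x_i}\mu(y)\,d_{i,y}\Big(\frac{\mathbf 1\{Y_i=y\}}{k_i(y)}-\frac{\mathbf 1\{Y_i=x_i\}}{k_i(x_i)}\Big).$$

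The $T_i$ are independent and centered, with $|T_i|\le K_sd_\infty$. Since $k_i(x_i)\ge\rho$,

$$\sum_i\mathbb ET_i^2\le\frac{\rho^2}4\Big(\frac1{1-\rho}+\frac1\rho\Big)\sum_{i,y}\mu(y)d_{i,y}^2=\frac{|d|^2}{2(e^s-1)}\le\frac{|d|^2}{2s}.$$

Cauchy–Schwarz and Fact 5 give, respectively,

$$|d|\le\frac1{\sqrt{2s}},\qquad |d|\le\frac1{\sqrt{4\pi s}}+\sqrt{K_sd_\infty}.\tag{10}$$

**Step 5: calm fibres.** For fixed $s$, let $r=1+e^{cs}>2$. Fact 1 and Step 1 give

$$\mathbb E\,d_\infty^{\,r}\le K\sum_i\|P_sD_iw\|_r^r\le KMg^{r/2}\le M^{-\Omega(1)}.$$

By (9), $\mathbb E[|a|\sqrt{d_\infty}]\le(KMg\,\mathbb Ed_\infty)^{1/2}\to0$. The second bound in (10) therefore yields

$$\limsup\mathbb E[a\cdot\nabla P_sw]\le\sqrt{2c_\kappa A/(4\pi s)}.$$

The first bound in (10) dominates this integrand by $K/\sqrt s$. Apply the reverse Fatou lemma in (8), and use $\int_0^t(4\pi s)^{-1/2}ds=\sqrt{t/\pi}$. ∎

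### A.3 Proof of Lemma 3

**The ball.** Under (2), we have $B\to\infty$, $B=O(\ln^2Q)$ and $n=M^{1-o(1)}$. The variables $L_b^2$ are i.i.d., with mean $1$, variance tending to $2$ and bounded fourth moment. So $(|L|^2-B)/\sqrt{2B}$ converges in law to a standard Gaussian. Hence $(\tau-B)/\sqrt{2B}\to\Phi^{-1}(p)$ and $\mathbb Ef_{\rm ball}\to p$.

Fix $\varepsilon>0$ and a pattern $S$ with $|S|\le C$. All estimates below are uniform in $S$ and in the strategy. Write $L=Y+Z$, where $Z$ is the clean contribution of $S$. Then

$$\sum_b\mathbb EZ_b^2\le C/n=(2+o(1))\ln Q,\qquad \mathbb EZ_b^4\le K\,\mathbb EZ_b^2.$$

So $|L|^2-|Y|^2=\sum_b(Z_b^2+2Y_bZ_b)$ has mean at most $(2+o(1))\ln Q$ and variance $O(\ln Q)$. With probability $1-o(1)$,

$$|L|^2\le|Y|^2+(2+\varepsilon)\ln Q.$$

Condition on $x_S$ and on the adversary's coins. Until the first success, every answer is $0$. The clean sample and the queries therefore correspond to points $Y+z_0,\dots,Y+z_Q$, for a fixed list $(z_j)$ that does not depend on $Y$. Write $z_j=|z_j|e_j$ with $e_j$ a unit vector. Minimizing over the length of $z_j$ gives

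$$|Y+z_j|^2\ge|Y|^2-\big(-\langle Y,e_j\rangle\big)_+^2.$$

The variable $\langle Y,e_j\rangle$ is a sum of independent centered terms, each bounded by $K/\sqrt n$, with total variance at most $1$. Bernstein's inequality gives

$$\Pr\Big(\langle Y,e_j\rangle\le-\sqrt{(2+\varepsilon)\ln Q}\Big)\le Q^{-1-\varepsilon/2+o(1)}.$$

By a union bound, outside an event of probability $o(1)$, a win implies $|L|^2\le\tau+(4+2\varepsilon)\ln Q$. Since $4\ln Q/\sqrt{2B}\to2\sqrt\lambda$, the first claim follows on letting $\varepsilon\downarrow0$.

**The linear threshold.** The central limit theorem gives $\tau'\to\Phi^{-1}(p)$ and $\mathbb Ef_{\rm lin}\to p$. The clean sum over $S$ is $o(\sqrt M)$ in probability. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all $Q$ resampled sums over $S$ exceed $-\sqrt{(2+\varepsilon)C\ln Q}$. Outside an event of probability $o(1)$, a win therefore implies

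$$M^{-1/2}\sum_i\chi(x_i)\le\tau'+\sqrt{(2+\varepsilon)\lambda}+\varepsilon.$$

The second claim follows. ∎

**Sharpness of Lemma 1.** For one fixed $\sigma$ with $|\sigma|\le2\sqrt M$, the argument for the ball has $\sum_b\mathbb EZ_b^2\to0$ and involves a single direction. So $\sigma$ lowers $|L|^2$ by at most $O(1)$ in probability. This is $o(\sqrt B)$, so $f_{\rm ball}$ is saturated. Under $P_t$, the correlation between $L_b^2$ and its noisy copy tends to $e^{-2t}$. The bivariate central limit theorem then gives $\langle f_{\rm ball},P_tf_{\rm ball}\rangle\to\Gamma_{e^{-2t}}(p)$.

### A.4 Proof of Theorem 1

By Lemma 3, only the lower bounds remain. Take any sequence $f$ with $\mathbb Ef\ge p$. Set $k=2$ for general attacks. For resampling attacks, set $k=1$ and restrict Algorithm 1 to $\nu=\mu^S$.

Fix $0<\Delta<\theta<\sqrt{2k\lambda}$. Choose $\kappa\in(0,\frac12]$ and $R,\varepsilon>0$ so that

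$$c_\kappa\theta^2<2k\lambda,\qquad \frac\Delta\theta+\frac{\ln2}R<1-\varepsilon.\tag{11}$$

Write $z_0=\Phi^{-1}(p)$. A maximizer of $J$ exists, because the samplers form a compact set, $J$ is continuous into $[-\infty,\infty)$, and $J\to-\infty$ as $q\to\infty$.

**The maximizer respects both budgets.** The choice $S=\emptyset$, $q=\ln Q$ has $J\ge z_0-\theta(\ln2)/R-o(1)$. Since $\psi(a,b)\ge\theta\max\{a,b\}$, the maximizer satisfies

$$\max\Big\{\frac{|S|}C,\frac{\ln q}{\ln Q}\Big\}\le\frac\Delta\theta+\frac{\ln2}R+o(1)\le1-\varepsilon$$

for large $M$. Also $\Phi^{-1}(\mathbb Ew)\ge J$, so $\mathbb Ew$ is bounded away from $0$.

At a point where $u\ge Q^{-1+\varepsilon/2}$, some query succeeds with probability $1-o(1)$. At every other point, $w\le Q^{-\kappa\varepsilon/2}$. Algorithm 1 therefore wins with probability at least $\mathbb Ew-o(1)$. Since $\Delta<\sqrt{2k\lambda}$ is arbitrary, it suffices to prove that $\liminf\mathbb Ew\ge\Phi(z_0+\Delta)$.

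**Consequences of optimality.** Suppose instead that $\mathbb Ew\to y\in(0,\Phi(z_0+\Delta))$ along a subsequence. Passing to a further subsequence, the two partial derivatives of $\psi$ at the maximizer converge to $\theta_1,\theta_2\ge0$, where $\theta_1+\theta_2=\theta$.

The value $\Phi^{-1}(\mathbb Ew)$ is bounded away from the cap in $J$. Hence any change that raises the price by $\delta=o(1)$ raises $\mathbb Ew$ by at most $(I(y)+o(1))\delta$. We apply this to three changes.

1. *Resample client $i$ before applying $\sigma$.* This replaces $u$ by $E_iu$ and $S$ by $S\cup\{i\}$, and is allowed for both values of $k$. The second derivatives of $\psi$ are bounded. So, in the notation of Lemma 2 with $v=qu$,
$$g\le(I(y)\theta_1+o(1))/C.$$

2. *Increase $\ln q$.* By (5), the derivative of $\mathbb Ew$ in $\ln q$ is $\eta$. So
$$\eta\le(I(y)\theta_2+o(1))/\ln Q.$$

3. *Mix in a short message (only when $k=2$).* Let $|\sigma_0|\le2\sqrt M$. With probability $\frac12$, apply $\sigma_0$ before $\sigma$, and also double $q$. The new soft indicator is $\phi(qu+qu^{\sigma_0})\ge\max\{w,w^{\sigma_0}\}$. The price rises by at most $\theta(2\sqrt M/C+\ln2/\ln Q)=o(1)$. So $w$ is saturated.

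**The contradiction.** By changes 1 and 2, $Mg=O(\ln Q)=o(\ln M)$, and

$$\limsup\eta Mg\le\frac{I(y)^2\theta_1\theta_2}\lambda\le\frac{I(y)^2\theta^2}{4\lambda}.$$

Lemma 2 therefore applies. Since $\eta\to0$, we also have $\mathbb Ew^2\to y$. Moreover, $\limsup\langle w,P_tw\rangle\le\Gamma_{e^{-kt}}(y)$, by Lemma 1 when $k=2$ and by Fact 3(b) when $k=1$. For every $t\in(0,1]$, these bounds combine to give

$$y-\Gamma_{e^{-kt}}(y)\le I(y)\,\theta\sqrt{\frac{c_\kappa t}{2\pi\lambda}}.$$

Divide by $I(y)\sqrt{t/\pi}$ and let $t\downarrow0$. By (1), we get $k\le c_\kappa\theta^2/(2\lambda)$, which contradicts (11). ∎
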